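\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sp}{\mathbb{S}^{M}_{+}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{A Short Proof of the Kar--Sinopoli--Moura Theorem on Filtering with Random Sensor Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear Gaussian system with positive definite noise covariances is observed at each time by a random subset of sensors. The subsets are i.i.d., and some subset of positive probability makes the system detectable. A theorem of Kar, Sinopoli and Moura states that the prediction error covariance of the Kalman filter then converges weakly, from every initial condition, to a unique invariant distribution. We give a short, elementary proof. When the Riccati maps are composed in reverse order, the iterates of the zero matrix increase, and a single run of detectable observations bounds them. One concavity inequality shows that the iterates of every other matrix have the same limit. The proof uses no limit set dichotomy, contraction metric or prior tightness result, and it covers singular dynamics and unobservable stable modes directly. It also identifies the support of the invariant distribution, correcting two points in the original description.
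\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

When sensors reach an estimator over a shared, unreliable channel, the error covariance of the Kalman filter is a random process. Sinopoli et al.~\cite{Sinopoli} showed that its mean can diverge if packets are lost too often. Its distribution behaves better. For i.i.d.\ schedules and positive definite noise covariances, the main theorem of Kar, Sinopoli and Moura~\cite[Theorem~7]{KSM} gives convergence to a unique invariant distribution as soon as one detectable group of sensors reports with positive probability.

Their proof has two substantial inputs. The first is Chueshov's limit set dichotomy for order-preserving, strongly sublinear random dynamical systems~\cite{Chueshov}. The second is stochastic boundedness of the covariances. For this, \cite{KSM} refers to the single-sensor arguments in~\cite{KSM1}, for an invertible observation matrix, and in~\cite{KM}, for an observable system.

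Another route goes through Bougerol's theorem that Riccati maps contract a Riemannian metric on positive definite matrices~\cite{Bougerol}. Censi~\cite{Censi} combines it with a theorem on average-contractive iterated function systems to treat one sensor, assuming observability and an invertible state matrix. For a pair that is only detectable, the required strict contraction can fail (Remark~\ref{rem:det}). For deterministic schedules, Zhao et al.~\cite{Zhao} show that the initial covariance is forgotten, using concavity and an exponential estimate on derivatives of the composed Riccati maps. They assume a bounded covariance trajectory. That assumption fails almost surely here if the system is unstable and the empty set of sensors has positive probability.

This paper replaces both inputs of~\cite{KSM} by short computations. The main observation is that every Riccati map sends $0$ to the process noise covariance $Q$. Starting the filter from $Q$ is therefore the same as starting it from $0$ one step earlier. By concavity, the effect of any initial condition is then at most a constant times \emph{one increment} of the increasing sequence obtained by starting from $0$ further and further in the past. If that sequence is bounded, its increments tend to zero, and no contraction rate has to be estimated. Moreover, boundedness is needed only for the initial condition $0$, where an explicit linear estimator provides it.

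The ingredients are classical. Monotone iteration from the past is due to Loynes~\cite{Loynes}. Backward iteration in general is surveyed in~\cite{DF}, and it appears in~\cite{KSM} as the pull-back orbit. Monotonicity and concavity of Riccati maps can be found in~\cite[Lemma~1]{Sinopoli}. Using concavity to obtain uniqueness goes back to Krasnosel'skii~\cite{Kras}; compare also the convergence of value iteration from functions commensurate with the optimal cost~\cite{YB}. Bounding the covariance after a run of observations is standard for observable pairs and is used in~\cite{Censi}. Our contribution is the increment bound~\eqref{eq:key} and its combination with a run bound that requires only detectability.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:back} introduces the backward iterates, Section~\ref{sec:prop} proves two deterministic lemmas about them, and Section~\ref{sec:proofs} deduces the theorems. Section~\ref{sec:concl} concludes.

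\subsection{Notation}

We write $\Sp$ and $\mathbb{S}^{M}_{++}$ for the symmetric positive semidefinite and positive definite $M\times M$ matrices, and $\|\cdot\|$ for the spectral norm. The relations $X\preceq Y$ and $X\ll Y$ mean that $Y-X$ lies in $\Sp$ and in $\mathbb{S}^{M}_{++}$, respectively. Monotonicity and concavity refer to $\preceq$. The $n$-fold composition of a map $f$ is $f^{n}$.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

The model is that of~\cite{KSM}. Let $\mathfrak{P}$ be the collection of subsets of $N$ sensors, with $0$ standing for the empty set. The state $\x(t)\in\mathbb{R}^{M}$ and the stacked observation of a subset $i\neq0$ satisfy
\begin{align*}
\x(t+1)&=A\x(t)+\mathbf{w}(t),\\
\mathbf{y}^{i}(t)&=C^{i}\x(t)+\mathbf{v}^{i}(t).
\end{align*}
The initial state and the white noises $\mathbf{w}$ and $\mathbf{v}^{i}$ are independent, centered and Gaussian, with covariances $P_{0}\in\Sp$, $Q$ and $R^{i}\gg0$.

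At time $t$ the estimator hears from a subset $\I(t)$ and knows which subset it is. The $\I(t)$ are i.i.d.\ and independent of the initial state and the noises. Their law $\D$ is the \emph{schedule}, and we put $\lambda_{i}=\mathbb{P}(\I(t)=i)$. The prediction error covariance is the Markov chain
\begin{equation}\label{eq:rare}
P(t+1)=f_{\I(t)}(P(t)),\qquad P(0)=P_{0}.
\end{equation}
Here the continuous maps $f_{i}:\Sp\to\Sp$ are given by $f_{0}(X)=AXA^{T}+Q$ and, for $i\neq0$, with $C=C^{i}$ and $R=R^{i}$,
\[
f_{i}(X)=f_{0}(X)-AXC^{T}(CXC^{T}+R)^{-1}CXA^{T}.
\]

The only fact from filtering theory that we use is the optimality that defines this recursion~\cite{AM}. For a fixed sequence of subsets and any linear function $\widehat{\x}$ of the observations received before time $t$,
\begin{equation}\label{eq:opt}
P(t)\preceq\Cov(\x(t)-\widehat{\x}).
\end{equation}

\subsection{Detectability and Assumptions}

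The \emph{stable subspace} of $A$ is the real invariant subspace associated with all its eigenvalues of modulus less than one. The pair $(C^{i},A)$ is \emph{detectable} if this subspace contains the kernel of the observability matrix $\mathcal{O}_{i}$, whose block rows are $C^{i},C^{i}A,\dots,C^{i}A^{M-1}$.

\begin{definition}[Weak detectability~\cite{KSM}]
Let $\mathcal{J}(\D)$ be the set of $i\neq0$ for which $\lambda_{i}>0$ and $(C^{i},A)$ is detectable. The schedule is \emph{weakly detectable} if $\mathcal{J}(\D)$ is nonempty.
\end{definition}

Assumption E.1 of~\cite{KSM} requires that $Q\gg0$, that $(A,Q^{1/2})$ be stabilizable and that $A$ be unstable. We use only $Q\gg0$.

\section{Main Results: Invariant Distribution}\label{sec:main}

The first result is the main theorem of~\cite{KSM}.

\begin{theorem}\label{thm:main}
Let $Q\gg0$ and let the i.i.d.\ schedule $\D$ be weakly detectable. Then the chain~\eqref{eq:rare} has exactly one invariant distribution $\mu^{\D}$. Its support lies in $\{X:X\succeq Q\}\subset\mathbb{S}^{M}_{++}$, and the law of $P(t)$ converges weakly to $\mu^{\D}$ for every $P_{0}\in\Sp$.
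\end{theorem}

The second describes the support.

\begin{theorem}\label{thm:supp}
Under the same hypotheses, let $i\in\mathcal{J}(\D)$. Then $f_{i}$ has a unique fixed point $P_{i}^{*}\in\Sp$, and $\supp\mu^{\D}=\cl\mathcal{S}_{i}$, where
\[
\mathcal{S}_{i}=\{f_{l_{1}}\circ\cdots\circ f_{l_{s}}(P_{i}^{*}):s\geq0,\ \lambda_{l_{1}},\dots,\lambda_{l_{s}}>0\}.
\]
In particular, the closure $\cl\mathcal{S}_{i}$ is the same for all $i\in\mathcal{J}(\D)$.
\end{theorem}

\textbf{Discussion.} Theorem~\ref{thm:supp} differs from~\cite[Theorem~8]{KSM} in two ways. That statement allows subsets of probability zero in the compositions, and it asserts that the sets $\mathcal{S}_{i}$ themselves coincide. Both changes are necessary.

To see this, take $M=1$, $A=2$, $Q=1$, and two sensors that observe the state in independent noises of variance one. When $k$ sensors report, the update is $x\mapsto1+4x/(1+kx)$. Its fixed point is $2+\sqrt5$ for $k=1$ and $(5+\sqrt{33})/4$ for $k=2$. If sensor~1 always reports alone, then $\mu^{\D}$ is the point mass at $2+\sqrt5$, so $f_{0}(2+\sqrt5)$ is outside the support. If instead every subset has positive probability, then $\mathcal{S}_{\{1\}}\subset\mathbb{Q}(\sqrt5)$, so $\mathcal{S}_{\{1\}}$ misses the point $(5+\sqrt{33})/4$ of $\mathcal{S}_{\{1,2\}}$.

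\section{Backward Iteration Formulation}\label{sec:back}

Each $f_{i}$ is order-preserving and concave, and
\begin{equation}\label{eq:basic}
f_{i}(0)=Q,\qquad f_{i}(X)\preceq f_{0}(X).
\end{equation}
We recall why. The value at $0$ is immediate, as are all the claims for $i=0$. For $i\neq0$, put $S=CXC^{T}+R$ and $K_{X}=AXC^{T}S^{-1}$. Completing the square gives, for every gain matrix $K$,
\begin{multline*}
(A-KC)X(A-KC)^{T}+Q+KRK^{T}\\
=f_{i}(X)+(K-K_{X})S(K-K_{X})^{T}.
\end{multline*}
Thus $f_{i}$ is the pointwise minimum of a family of order-preserving affine maps, so it is order-preserving and concave. The choice $K=0$ gives $f_{i}\preceq f_{0}$.

For a sequence $l_{1},l_{2},\dots$ in $\mathfrak{P}$, define the \emph{backward iterates}
\[
F_{t}=f_{l_{1}}\circ\cdots\circ f_{l_{t}},\qquad Z_{t}=F_{t}(0),
\]
with $F_{0}$ the identity. One should think of $l_{k}$ as the subset that reported $k$ steps ago. Being a composition of order-preserving concave maps, $F_{t}$ is order-preserving and concave. Since $f_{l_{t+1}}(0)=Q$,
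\begin{equation}\label{eq:shift}
Z_{t+1}=F_{t}(Q)\succeq Z_{t}.
\end{equation}

\section{Properties of the Backward Iterates}\label{sec:prop}

In this section the sequence $l_{1},l_{2},\dots$ is deterministic.

\begin{lemma}\label{lem:conv}
If $Q\gg0$ and $(Z_{t})$ is bounded, there is a matrix $U\succeq Q$ such that $F_{t}(X)\to U$ for every $X\in\Sp$.
\end{lemma}

\begin{proof}
The sequence $(Z_{t})$ is increasing and bounded, so it converges to some $U\succeq Z_{1}=Q$. Given $X$, choose $\alpha\geq1$ with $X\preceq\alpha Q$. By~\eqref{eq:shift}, monotonicity and concavity,
\[
Z_{t+1}\succeq F_{t}(X/\alpha)\succeq\Bigl(1-\frac1\alpha\Bigr)Z_{t}+\frac1\alpha F_{t}(X).
\]
Rearranging, and using $F_{t}(X)\succeq F_{t}(0)$, we get
\begin{equation}\label{eq:key}
0\preceq F_{t}(X)-Z_{t}\preceq\alpha\,(Z_{t+1}-Z_{t}).
\end{equation}
The right side tends to zero.
\end{proof}

\begin{lemma}\label{lem:bound}
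If $(C^{i},A)$ is detectable and $l_{s+1}=\cdots=l_{s+M}=i$ for some $s\geq0$, then $(Z_{t})$ is bounded.
\end{lemma}

\begin{proof}
By~\eqref{eq:basic} and monotonicity, for all $n\geq0$,
\[
Z_{s+M+n}\preceq F_{s}\bigl(f_{i}^{M}(f_{0}^{n}(0))\bigr).
\]
It therefore suffices to find a matrix $B$ with $f_{i}^{M}(f_{0}^{n}(0))\preceq B$ for all $n$.

Let $\Pi$ be the spectral projection of $A$ onto its stable subspace, so that $\Pi A^{k}=A^{k}\Pi\to0$ geometrically. Detectability says that $\ker\mathcal{O}_{i}\subset\ker(I-\Pi)$. Hence $I-\Pi=L\mathcal{O}_{i}$ for some matrix $L$.

Start the system at $\x(0)=0$. Let no sensor report before time $n$, and let $i$ report at times $n,\dots,n+M-1$. Then $P(n+M)=f_{i}^{M}(f_{0}^{n}(0))$. Stacking the $M$ observations into a vector $\mathbf{Y}$, we have
\[
\mathbf{Y}=\mathcal{O}_{i}\x(n)+\xi,\qquad\x(n+M)=A^{M}\x(n)+\eta.
\]
The pair $(\xi,\eta)$ is a fixed linear function of the noises at those $M$ times. It is thus independent of $\x(n)$, and its law does not depend on $n$. The estimator $A^{M}L\mathbf{Y}$ has error
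\[
\x(n+M)-A^{M}L\mathbf{Y}=A^{M}\Pi\x(n)+(\eta-A^{M}L\xi).
\]
Since $\Cov\x(n)=\sum_{k=0}^{n-1}A^{k}Q(A^{k})^{T}$, the covariance of this error is at most
\[
B=\sum_{k=M}^{\infty}(\Pi A^{k})Q(\Pi A^{k})^{T}+\Cov(\eta-A^{M}L\xi).
\]
The series converges, and $B$ does not depend on $n$. By~\eqref{eq:opt}, $f_{i}^{M}(f_{0}^{n}(0))\preceq B$.
\end{proof}

\begin{remark}\label{rem:det}
The last proof bounds $f_{i}^{M}$ only on matrices reached from $0$, and a bound on all of $\Sp$ need not exist. Take the detectable pair $A=\operatorname{diag}(2,1/2)$, $C^{i}=(1\ \ 0)$, with $Q=I$. On diagonal matrices, $f_{i}^{m}$ acts on the second entry by $x\mapsto4^{-m}x+c_{m}$ for a constant $c_{m}$. This map is unbounded, and its slope in the coordinate $\log x$ tends to one as $x\to\infty$. So no power of $f_{i}$ has bounded range or is a uniform strict contraction in the Riemannian metric.
\end{remark}

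\section{Theorems~\ref{thm:main} and~\ref{thm:supp}: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $l_{1},l_{2},\dots$ be i.i.d.\ with law $\D$. Reversing $t$ i.i.d.\ variables preserves their joint law, so $F_{t}(P_{0})$ has the same law as $P(t)$.

Fix $i\in\mathcal{J}(\D)$. Successive disjoint blocks of $M$ terms are independent, and each equals $(i,\dots,i)$ with probability $\lambda_{i}^{M}>0$. Almost surely some block does. By Lemmas~\ref{lem:bound} and~\ref{lem:conv}, almost surely
\[
F_{t}(X)\to U:=\lim_{t}Z_{t}\succeq Q\quad\text{for all }X\in\Sp.
\]
Let $\mu^{\D}$ be the law of $U$. It is carried by the closed set $\{X:X\succeq Q\}$, and the law of $P(t)$ converges weakly to it for every $P_{0}$.

For invariance, let $U'$ be the limit built from $l_{2},l_{3},\dots$. It has law $\mu^{\D}$ and is independent of $l_{1}$. By continuity $f_{l_{1}}(U')=U$, which also has law $\mu^{\D}$.

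For uniqueness, let $\nu$ be an invariant distribution, and draw $X$ from $\nu$ independently of $(l_{k})$. Then $F_{t}(X)$ has law $\nu$ for every $t$ and converges almost surely to $U$. Hence $\nu=\mu^{\D}$.\qed

\subsection{Proof of Theorem~\ref{thm:supp}}

Applied to the constant sequence $i,i,\dots$, the two lemmas show that $f_{i}^{t}(X)$ converges to a limit $P_{i}^{*}$ that does not depend on $X$. This limit is a fixed point by continuity, and it is the only one because it attracts every point.

Let $\Sigma=\supp\mu^{\D}$, a nonempty closed set. Suppose that $X\in\Sigma$ and $\lambda_{l}>0$. For any open neighborhood $V$ of $f_{l}(X)$, invariance and continuity give
\[
\mu^{\D}(V)\geq\lambda_{l}\,\mu^{\D}(f_{l}^{-1}(V))>0.
\]
So $f_{l}(\Sigma)\subset\Sigma$. It follows that $P_{i}^{*}=\lim_{t}f_{i}^{t}(X)\in\Sigma$, and then that $\cl\mathcal{S}_{i}\subset\Sigma$.

Conversely, the chain started at $P_{i}^{*}$ stays in the closed set $\cl\mathcal{S}_{i}$ almost surely. Its weak limit $\mu^{\D}$ therefore gives this set probability one, so $\Sigma\subset\cl\mathcal{S}_{i}$.\qed

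\begin{remark}
Weakly convergent sequences of laws on $\Sp$ are tight. Under its hypotheses, Theorem~\ref{thm:main} thus yields the stochastic boundedness that~\cite{KSM} takes as an input:
\begin{equation}\label{eq:sb}
\lim_{r\to\infty}\sup_{t}\mathbb{P}(\|P(t)\|>r)=0.
\end{equation}

The extensions discussed in~\cite{KSM} also follow. Keep $Q\gg0$, and assume only that $(\I(t))$ is stationary and that~\eqref{eq:sb} holds for $P_{0}=0$. Extend $\I$ to a two-sided stationary sequence and set $l_{k}=\I(-k)$. Again $F_{t}(P_{0})$ has the law of $P(t)$. Since $\|Z_{t}\|$ is nondecreasing,
\[
\mathbb{P}\bigl(\sup_{t}\|Z_{t}\|>r\bigr)=\sup_{t}\mathbb{P}(\|Z_{t}\|>r),
\]
so $(Z_{t})$ is almost surely bounded. By Lemma~\ref{lem:conv}, the law of $P(t)$ has a weak limit that does not depend on $P_{0}$. If the schedule is i.i.d., the argument above shows that this limit is the unique invariant distribution.
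\end{remark}

\section{Conclusions}\label{sec:concl}

For positive definite noise covariances and weakly detectable i.i.d.\ schedules, convergence to a unique invariant distribution follows from two facts about a fixed sequence of sensor subsets. One run of $M$ reports from a detectable subset bounds the backward iterates of zero. The increments of those iterates control the effect of every other initial condition. The randomness of the schedule serves only to supply the run and to pass from backward iterates to the law of the filter.

\end{document}
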